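# Two-Layer Convolutional Sparse Modeling: Universality and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-Layer Convolutional Sparse Coding (ML-CSC) model describes a signal through a chain of locally sparse representations. We determine, for one-dimensional periodic signals, what this model can express and whether one can tell that it is empty. When no incoherence is imposed, ML-CSC models are exactly the local union-of-subspaces models with hidden channels, and two layers of polynomial size realize any of them. Further layers and unpooling then add no expressive power. Incoherent two-layer models with a stride remain universal up to a fixed filtering and subsampling. For generic dense filters, the existence of non-zero nested representations is governed, at any depth, by a decidable counting criterion. For sparse filters, no algorithm decides whether the model contains a non-zero signal of some length. This holds with two layers and fixed sparsity levels, both for random weights on a prescribed support and for rational weights of arbitrarily small coherence. Finally, already for a single layer, uniqueness of sparse representations at all lengths and stability uniformly in the length are undecidable.

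## I. Introduction

A signal model is useful to the extent that we know what it contains. For the classical sparse model this is clear: any few atoms can be combined, with any coefficients. The same is true of Convolutional Sparse Coding (CSC), where the atoms are shifts of short filters and sparsity is counted locally [1].

The ML-CSC model of Papyan, Romano and Elad [2] requires each sparse representation to be, in turn, a CSC signal. It allows the forward pass of a convolutional network to be read as a pursuit, and it has led to a substantial theory of recovery algorithms [2]–[6]. That theory starts from a signal assumed to lie in the model. Much less is known about the set of such signals.

Sulam, Papyan, Romano and Elad [3] drew attention to this gap. They asked when the model is empty, argued that random dictionaries make it so, and gave a sufficient condition for non-emptiness in terms of sparse filters. They also asked how pooling should enter the model. Aberdam, Sulam and Elad [4] then observed that cancellations can produce sparse intermediate representations even with dense dictionaries, and derived a rank condition for fully connected layers with given supports. A convolutional model, however, is one set of filters serving signals of every length, and no exact criterion was known for it.

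This work is organized around four questions:

1. Which sets of signals are ML-CSC models?
2. What is gained by further layers, or by pooling?
3. Can one tell from the filters whether the model contains a non-zero signal? Does it help if the weights are random?
4. Can the coherence conditions for uniqueness and stability be replaced by exact ones?

After fixing notation in Section II, we answer the first two questions in Section III. With unrestricted dictionaries, two layers express every local union-of-subspaces model, and neither depth nor unpooling leads outside this class. Section IV gives an exact criterion for generic dense filters, and shows that emptiness over all lengths is undecidable for sparse ones. Section V shows that no algorithm decides uniqueness or stability over all lengths, even for one layer. We discuss related works in Section VI and conclude in Section VII. Proofs are in the Appendix.

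## II. Background

### A. Convolutional Sparse Coding

A signal of length $N$ is an $N$-periodic sequence on $\mathbb Z$, possibly with several channels. Its norms are taken over one period. A convolutional dictionary with $m$ filters of length $n$ acts on an $m$-channel sequence by
$$(D\gamma)(t)=\sum_{s=0}^{n-1}D[s]\,\gamma(t-s).$$
The entries of the matrices $D[s]$ are its *weights*. A *stripe* consists of $2n-1$ consecutive positions of $\gamma$, and
$$\|\gamma\|^s_{0,\infty}=\max_t\sum_{|s|<n}\|\gamma(t+s)\|_0 .$$
These definitions also apply to non-periodic sequences, which appear in the proofs.

Filters are non-zero, but we do not insist on unit norms, since rescaling an atom does not affect sparsity. The coherence $\mu(D)$ is the largest absolute normalized inner product between distinct atoms on $\mathbb Z$.

We will use a standard fact. For every $m$ and $0<\mu_0<1$, there are $m$ scalar filters with entries $\pm1$, length $O(\mu_0^{-2}\log(2m/\mu_0))$ and coherence below $\mu_0$. Random signs have this property by Hoeffding's inequality and a union bound, so exhaustive search finds such filters.

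### B. Multi-Layer CSC

**Definition 1.** *ML-CSC model* [2], [3]:
Let $D_i$ have $m_i$ filters of length $n_i$, each with $m_{i-1}$ channels. The set $\mathcal M^N_\lambda$ consists of the signals $x=\gamma_0$ of length $N$ for which there are $\gamma_1,\dots,\gamma_L$ of length $N$ with
$$\gamma_{i-1}=D_i\gamma_i,\qquad \|\gamma_i\|^s_{0,\infty}\le\lambda_i,\qquad 1\le i\le L. \tag{1}$$

Stripes of $\gamma_i$ have $2n_i-1$ positions, and $D^{(i)}=D_1\cdots D_i$ is the effective dictionary. Outside Section III-A we take $m_0=1$. The model is *empty at length $N$* if $\mathcal M^N_\lambda=\{0\}$, and *empty* if this holds for every $N$.

The pursuit guarantees in [3] assume the Non Vanishing Support (N.V.S.) property, which forbids cancellations in the products $D_i\gamma_i$. If a signal satisfies (1) without cancellations, so does each atom used by $\gamma_L$ on its own. The existence of such signals can therefore be checked one filter at a time. Definition 1 does allow cancellations, and all our constructions use them.

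## III. What the Model Can Express

### A. Local models

Consider priors that confine every patch to a finite union of subspaces, possibly with the help of hidden channels. The number of subspaces is typically exponential, so we describe them by a circuit.

**Definition 2.** *Local model:*
Take integers $p\ge1$ and $c\ge m_0$, linear forms $\ell_1,\dots,\ell_q$ on $\mathbb R^{pc}$ with $q\ge1$, and a satisfiable circuit $C:\{0,1\}^q\to\{0,1\}$ of AND and NOT gates. A vector $v\in\mathbb R^{pc}$ is *admissible* if some $b\in\{0,1\}^q$ satisfies
$$C(b)=1\qquad\text{and}\qquad b_j\,\ell_j(v)=0\ \text{ for all } j.$$
The set $\mathcal U^N$ consists of the first $m_0$ channels of those $c$-channel signals $z$ of length $N$ whose patches $P_tz=(z(t),\dots,z(t+p-1))$ are all admissible. The *size* of the model is $\sigma=pc+q+|C|$, where $|C|$ counts gates.

Every finite union of subspaces is such a set of admissible vectors.

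**Theorem 3.** *Characterization of the ML-CSC model:*

1. Every ML-CSC model is a local model, of size polynomial in $m_0+\sum_i(n_i+m_i)$.
2. Let $\mathcal U$ be a local model of size $\sigma$, and let $n_1\ge1$. There is $m^*$, bounded by a fixed polynomial in $\sigma$ and $n_1$, with the following property. For every $D_1$ that has at least $m^*$ filters of length $n_1$, and whose filters span $\mathbb R^{n_1m_0}$, there are $D_2$ and $\lambda$ with $n_2,m_2,\lambda_1,\lambda_2\le m^*$ such that
$$\mathcal M_\lambda^N=\mathcal U^N\qquad\text{for every }N.$$

The proof is in Appendix A. Several remarks are in order.

1. *Depth collapses at two.* Every $L$-layer model has the same signals as a two-layer model of polynomial size. One layer is not enough: constant signals form a local model, whereas a non-empty CSC model contains isolated atoms.
2. *Pooling requires no new model.* An unpooling stage [8], [9] places each coarse entry at one arbitrary position of its cell. Equivalently, the cell has at most one non-zero and sums to the coarse entry. If the total stride is $S$, regard $S$ consecutive samples as channels. A cascade with unpooling is then a local model. It thus equals a two-layer model with first-layer stride $S$, of size polynomial in $S$ and in the size of the cascade.
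3. *Patch-based priors are included.* The signals whose overlapping patches are all sparse in a given dictionary [7] form a local model, with the patch codes as hidden channels.
4. *The first dictionary says little about the model.* Any sufficiently large spanning family of filters will do. In the construction, the second layer imposes linear relations on $\gamma_1$, and the bound $\lambda_2$ is inactive. Neither incoherence nor uniqueness of the representations is claimed.

### B. Incoherent dictionaries

One might hope that coherence conditions exclude this richness. Up to a linear read-out, they do not. We say that the second layer has stride $W$ if $\gamma_2$ is required to vanish outside $W\mathbb Z$.

**Theorem 4.** *Universality in the incoherent case:*
Let $\mathcal U$ be a local model of scalar signals of size $\sigma$, and let $0<\mu_0<1$. There is a two-layer model, whose second layer has some stride $W$, such that:

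1. $\lambda_1=1$, and $\lambda_2$ is polynomial in $\sigma$ and independent of $\mu_0$;
2. $\mu(D_1)$, $\mu(D_2)$ and $\mu(D^{(2)})$ are below $\mu_0$;
3. for every $N$, correlating with one fixed filter and keeping every $W$-th sample maps $\mathcal M^{NW}_\lambda$ onto $\mathcal U^N$.

The stride and all dimensions are polynomial in $\sigma$ and $1/\mu_0$.

This is proved in Appendix B. For small $\mu_0$, the sparsity levels lie far below the coherence thresholds of [3].

## IV. Deciding Emptiness

### A. Dense dictionaries

We begin with the example considered in [3], in which all weights are random. An entry of $\gamma_i$ at position $t$ *covers* all entries of $\gamma_{i-1}$ at positions $t,\dots,t+n_i-1$. For a periodic support $S$, let $\mathcal N(S)$ be the set it covers, and let $|S|$ be its cardinality per period.

**Theorem 5.** *Exact criterion for generic dense filters:*
Fix $L\ge2$ and all $n_i,m_i,\lambda_i$. For almost every choice of the weights of $D_2,\dots,D_L$, the following holds for every $N$. Equations (1) have a solution with $\gamma_L\neq0$ if and only if there are $N$-periodic supports $S_1,\dots,S_L$ that obey the stripe bounds and satisfy
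$$|S_L|>\sum_{i=1}^{L-1}\bigl|\mathcal N(S_{i+1})\setminus S_i\bigr|. \tag{2}$$
It is decidable whether such supports exist for some $N$.

In words, the deepest layer must have more non-zeros than there are entries to cancel. Sufficiency is linear algebra. Necessity, proved in Appendix C, says that weight sharing creates no additional solutions when the filters are dense.

### B. Sparse dictionaries

The learning algorithm in [3] produces sparse filters, and for these the answer is very different.

A *two-counter machine* is a finite program acting on two non-negative integers, both initially zero. An instruction increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. The machine accepts, rejects, or runs forever. We use the following classical fact [11], [12]:

> **(H)** No algorithm halts on all two-counter machines, answers yes on those that accept, and answers no on those that reject.

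**Theorem 6.** *Undecidability of emptiness:*
Let $\lambda=(1,70)$. From a two-counter machine one can compute $m_1$ and $m_2$ and, for each $n_1$, a support pattern for the filters of $D_2$ together with rational *reference weights* on it. For every $D_1$ with $m_1$ filters of length $n_1$:

1. If the machine accepts, then for **every** choice of non-zero weights on the pattern, the model is non-empty at all large lengths.
2. If it does not accept, the model is empty for the reference weights and for **almost every** choice of weights on the pattern.
3. If it rejects, then for the reference weights there is $\epsilon>0$ such that
$$\|\gamma_1-D_2\gamma_2\|_2\ge\epsilon\|\gamma_2\|_2$$
for all $N$ and all $\gamma_1,\gamma_2$ obeying the stripe bounds.

Moreover, given a rational $\mu_0>0$, one can compute a rational $D_1$ and reference weights for which $\mu(D_1),\mu(D_2),\mu(D^{(2)})<\mu_0$.

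The proof is in Appendices D–F. Together with (H), it has the following consequences.

1. Emptiness is undecidable for rational two-layer models, even under the coherence conditions of [3], and even though $\lambda_1=1$ prevents the active atoms of $D_1$ from overlapping.
2. No fine tuning is involved. With independent Gaussian weights on the pattern, the model is non-empty with probability zero or one, and no algorithm can tell which.
3. For a fixed $N$ the question is a finite search. Hence the length of the shortest non-zero signal has no computable upper bound in terms of the model.
4. No algorithm even separates non-empty models from those that remain empty under some positive relative deviation between the layers.

The idea of the proof is as follows. A sparsity bound can force one atom to be partly cancelled by another, which must be partly cancelled by a third, and so on. Along such a chain, the amplitude is multiplied by ratios of weights. Since the weights are shared, two chains that use the same ratios equally often have the same gain, whatever the weights are. Comparing two chains therefore tests a counter for zero.

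## V. Uniqueness and Stability for a Single Layer

The same mechanism applies to the basic CSC model. For a dictionary $D$ and a level $\lambda$, let
$$\kappa_N=\inf\frac{\|D\gamma-D\gamma'\|_2}{\|\gamma-\gamma'\|_2},$$
where $\gamma\ne\gamma'$ have length $N$ and $\|\gamma\|^s_{0,\infty},\|\gamma'\|^s_{0,\infty}\le\lambda$. Representations are unique at length $N$ exactly when $\kappa_N>0$. They are stable uniformly in the length exactly when $\inf_N\kappa_N>0$. For normalized filters, the coherence bound of [1] gives $\kappa_N^2\ge1-(2\lambda-1)\mu(D)$.

**Theorem 7.** *Undecidability of uniqueness and of stability:*
From a two-counter machine one can compute a level $\lambda$ and a dictionary $D$ with scalar integer filters such that:

1. if the machine accepts, $\kappa_N=0$ for all large $N$;
2. if it runs forever, $\kappa_N>0$ for all $N$, and $\kappa_N\to0$;
3. if it rejects, $\inf_N\kappa_N>0$.

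Consequently, uniqueness at all lengths and uniform stability are both undecidable.

We prove this in Appendix G. Normalizing the filters does not affect the three cases. It follows that every decidable sufficient condition for uniqueness at all lengths, such as the coherence bound, misses some uniformly stable dictionaries. The proof also shows that the Stripe-Spark of [1], minimized over $N$, is not computable.

The obstruction concerns whether the stability constant vanishes. It does not rule out certifying a prescribed positive margin.

## VI. Connection to Related Works

The closest results are those of [4] and [7]. The former interprets the intermediate layers as analysis constraints on the deepest one, a view that underlies Theorem 3. It also counts degrees of freedom for generic fully connected layers. Theorem 5 establishes such a count under weight sharing. The latter work writes the patch-sparse model as a CSC model with additional linear constraints, and asks which sequences of supports are realized by a signal. Neither characterizes the class of ML-CSC models. Stability of multi-layer pursuit with pooling was studied in [10].

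Computing the spark or the restricted isometry constants of one finite matrix is NP-hard [13]. Boege, Hofer and Kahle [14] recently proved that it is undecidable whether a multivariate polynomial ideal contains a trinomial. Their problem has many variables and a global count of non-zeros, whereas ours has one spatial variable and a local count. Theorem 7 is similar in spirit to the undecidability of the spectral gap of spin chains [15].

Several tools are borrowed. Splitting a vector to express a disjunction comes from disjunctive programming [16]. Simulating machines by real-valued recurrences is standard for piecewise linear and hybrid systems [17], [18]. Here the simulation has to work with sparsity bounds alone, and for arbitrary weights. Isolating one term of a determinant is used to construct superregular matrices [19], and we combine it with the lattice property of submodular minimizers [20]. Lemma 3 below is a compactness argument of the kind used for limit operators [21].

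## VII. Conclusion

Two unrestricted convolutional sparse layers already express every local union-of-subspaces prior. This expressive power has a cost. With sparse filters, emptiness cannot be decided even for random weights, in contrast with the counting criterion for generic dense filters. Exact algorithmic criteria for uniqueness and stability over all lengths are impossible even for one layer.

Some questions remain. What is the smallest $\lambda_2$ for which Theorem 6 holds? Can the Stripe-Spark be computably approximated within some constant factor? What replaces Theorem 5 for images, where the ordering argument is unavailable?

## Appendix

### A. Characterization of the model

**Proof of Theorem 3.** For part 1, let $z=(x,\gamma_1,\dots,\gamma_L)$ and $p=2\max_i n_i-1$. Take as forms the coordinates of $\gamma_{i-1}-D_i\gamma_i$ at the last position of the patch, together with all coordinates of the patch. The circuit requires the bits of the first kind to equal one. For each $i$, it also requires at most $\lambda_i$ zero bits among the coordinates of $\gamma_i$ in the first $2n_i-1$ positions. This is a circuit of polynomial size.

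We prove part 2 in three steps.

*Step 1: the circuit as linear equations.* For bits, the gate $g=\neg a$ is the equation $a+g=1$. The gate $g=a\wedge a'$ is the equation $a+a'=2g+g'$, with a new bit $g'$. Adding the equation that the output equals one, we obtain a system $Gb=h$ in $b\in\{0,1\}^Q$, with $q\le Q\le q+2|C|$. Its solutions project onto the satisfying assignments of $C$. Set $\ell_j=0$ for $j>q$.

*Step 2: the rule as a count of non-zero blocks.* Let $w=2n_1-1$ and
$$Z(t)=\bigl(z(t-n_1+1),\dots,z(t+p+n_1-2)\bigr).$$
The vector $Z(t+s)$ contains $P_tz$ whenever $|s|<n_1$. Let $\pi$ extract the central patch, so that $\pi Z(t)=P_tz$.

Introduce free vectors $u_1(t),\dots,u_Q(t)$ of the same dimension as $Z(t)$. Let $e(t)$ list all the quantities
$$\ell_j(\pi u_j(t))\quad\text{and}\quad \sum_jG_{ij}u_j(t)-h_iZ(t). \tag{3}$$
Let $\nu(t)$ be the number of non-zero vectors among the $2Q+1$ *blocks*
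$$u_j(t),\quad Z(t)-u_j(t)\quad(1\le j\le Q),\qquad e(t).$$
We claim that all patches of $z$ are admissible if and only if the $u_j$ can be chosen, with the same period as $z$, so that
$$\sum_{|s|<n_1}\nu(t+s)\le wQ\qquad\text{for all }t. \tag{4}$$

If the patches are admissible, choose witnesses $b(t)$ periodically and put $u_j(t)=b_j(t)Z(t)$. Then $e=0$ and $\nu\le Q$.

Conversely, assume (4) and fix $t$. A zero patch is admissible, so suppose $P_tz\ne0$. Then $Z(t+s)\neq0$ for all $|s|<n_1$. At each of these positions, every pair $u_j,\,Z-u_j$ contains a non-zero block, and so $\nu(t+s)\ge Q$. By (4), $\nu(t)=Q$. Thus $e(t)=0$ and one block of each pair vanishes, which means $u_j(t)=b_jZ(t)$ with $b_j\in\{0,1\}$. Now (3) gives $Gb=h$ and $b_j\ell_j(P_tz)=0$. This proves the claim.

*Step 3: from blocks to entries.* Pad the blocks with zeros to a common length $d$. Multiply each by an $M\times d$ Vandermonde matrix with distinct nodes, where
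$$M=d(wQ+1)+wn_1m_0+1.$$
A non-zero block then has more than $M-d$ non-zero entries.

Select $n_1m_0$ filters of $D_1$ that form a basis. Write the encoded blocks into $(2Q+1)M$ other channels of $\gamma_1(t)$, and set all remaining non-basis channels to zero. Choose the basis channels so that the filters, combined with coefficients $\gamma_1(t)$, sum to $(x(t),0,\dots,0)$, where $x$ denotes the first $m_0$ channels of $z$. Then $D_1\gamma_1=x$.

The map from $\gamma_2=(z,u_1,\dots,u_Q)$ to $\gamma_1$ is linear and shift invariant. After a shift of the index of $\gamma_2$, it is a dictionary $D_2$ with non-zero filters of length $n_2=p+w-1$. By construction,
$$(M-d)\,\nu(t)\le\|\gamma_1(t)\|_0\le M\nu(t)+n_1m_0 .$$
Set $\lambda_1=w(MQ+n_1m_0)$. Since $(M-d)(wQ+1)=\lambda_1+1$, the bound $\|\gamma_1\|^s_{0,\infty}\le\lambda_1$ is equivalent to (4). Finally, set $\lambda_2=(2n_2-1)m_2$, which imposes no constraint. All these quantities are polynomial in $\sigma$ and $n_1$. ∎

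### B. Switching systems and incoherent models

A *switching system* of span $p$ has unknown real sequences $z_1,\dots,z_m$ and finitely many constraints, each imposed at every $t\in\mathbb Z$. A constraint involves distinct entries $z_c(t-s)$ with $0\le s<p$, and is of one of two kinds:

- an *equation* $\sum a_{c,s}z_c(t-s)=0$, in which only non-zero coefficients are listed;
- an *exclusion* $z_c(t-s)\,z_{c'}(t-s')=0$.

Constraints written with forward shifts are brought to this form by translating $t$.

We associate a dictionary with such a system by forming groups of linear forms:

- An equation gives a group containing two copies of its left-hand side.
- An exclusion gives a group containing its two factors.
- Each unknown gives a group containing only the *private form* $z_c(t)$.

Number the groups $k=0,\dots,K-1$. Given $n_1$, let $w=2n_1-1$ and $W=Kw$. Each form receives its own channel of $\gamma_1$. For a form $\phi=\sum a_{c,s}z_c(t-s)$ in group $k$, define
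$$(D_2\gamma_2)_\phi(t)=\sum a_{c,s}\,\gamma_{2,c}(t-kw-sW). \tag{5}$$
This fixes a support pattern with $m_2=m$ and $n_2=pW$. Each coefficient of each form is a separate weight, so the two copies of an equation may carry different weights.

The *reference weights* are $1$ on the private forms, and $\eta$ times the original coefficients on all other forms, for a parameter $\eta>0$.

**Lemma 1.** *Realization of a switching system:*
Let $D_1$ have one filter of length $n_1$ for each form.

1. Give $D_2$ arbitrary non-zero weights. Let $z$ solve the system whose equations have the weights of the first copies. Put $\gamma_2(\tau W)=z(\tau)$, and $\gamma_2=0$ elsewhere. Then $\|D_2\gamma_2\|^s_{0,\infty}\le1$, and each stripe of $\gamma_2$ contains at most $2p$ of the vectors $z(\tau)$. Each $z_c$ is obtained from $D_1D_2\gamma_2$ by correlating with a fixed filter and keeping every $W$-th sample.
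2. For the reference weights, if $\|D_2\gamma_2\|^s_{0,\infty}\le1$, then $\tau\mapsto\gamma_2(t_0+\tau W)$ solves the original system for every $t_0$.
3. Let $a$ be the sum of the moduli of the original coefficients of all non-private forms. For the reference weights with $\eta a<1$,
$$\mu(D_2)\le4\eta a,\qquad \mu(D^{(2)})\le\mu(D_1)+4\eta a,$$
provided that the filters of $D_1$ have equal norms.

*Proof.* In part 1, group $k$ can be non-zero only at positions congruent to $kw$ modulo $W$, and at most one of its forms is non-zero there. Any $w$ consecutive positions contain one multiple of $w$, which gives the first bound. The second holds because a stripe of $\gamma_2$ has $2pW-1$ positions. The active atoms of $D_1$ have disjoint supports. Correlating the signal with the atom of the private form of $z_c$, at position $\tau W+kw$, therefore returns a fixed non-zero multiple of $z_c(\tau)$.

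In part 2, the two channels of a group cannot both be non-zero at one position. For an exclusion, this is the exclusion itself. For an equation, the two channels are equal, and so both vanish.

For part 3, rescale $D_1$ to have unit atoms. The atoms of $D_2$ lie within $\eta a$ of distinct standard unit vectors, and those of $D^{(2)}$ lie within $\eta a$ of distinct atoms of $D_1$. Normalization at most doubles these distances, so inner products change by at most $4\eta a$. ∎

**Proof of Theorem 4.** Use Steps 1 and 2 of Appendix A with $Z(t)=P_tz$. Take as unknowns the channels of $z$ and the coordinates of vectors $u_j,\bar u_j$. Impose the equations $u_j+\bar u_j=Z$ and $e=0$, and let every coordinate of $u_j(t)$ exclude every coordinate of $\bar u_j(t)$.

The exclusions say that one of the two vectors vanishes. As in Step 2, the $N$-periodic solutions therefore project exactly onto $\mathcal U^N$. This switching system has span $p$ and size polynomial in $\sigma$.

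Take for $D_1$ sign filters of coherence below $\mu_0/2$. Take the reference weights with $4\eta a<\mu_0/2$, stride $W$, and $\lambda=(1,2pm)$. Lemma 1 gives all the claims. ∎

### C. Generic dense filters

**Proof of Theorem 5.** Given supports $S_i$, regard the entries of $\gamma_i$ on $S_i$ as unknowns. The equation $\gamma_i=D_{i+1}\gamma_{i+1}$ is non-trivial only on $S_i\cup\mathcal N(S_{i+1})$. Inequality (2) says that there are more unknowns than equations. It thus yields a non-zero solution, and $\gamma_L\ne0$ because $\gamma_L$ determines the other layers.

Conversely, suppose that at length $N$, inequality (2) fails for all supports obeying the stripe bounds. Fix such supports. Their subsets also obey the bounds, so Hall's theorem matches the unknowns to distinct equations. Let $R_i$ be the set of equations used in layer $i$. It suffices to show that the resulting square determinant is a non-zero polynomial in the weights, since there are only countably many choices of $N$ and supports.

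*Choice of weights.* Identify position $t$ and channel $c\in\{0,\dots,m_i-1\}$ of layer $i$ with the rational point $t+c/m_i$. A point $a$ of layer $i$ covers a point $b$ of layer $i-1$ when
$$0\le\lfloor b\rfloor-\lfloor a\rfloor<n_i. \tag{6}$$
Give this pair the weight $\varepsilon^{(b-a)^2+\theta_i(b-a)}$, where $1,\theta_2,\dots,\theta_L$ are linearly independent over $\mathbb Q$. This choice respects weight sharing.

The determinant is a signed sum over periodic perfect matchings. In a matching, an unknown is joined either to its own equation, with coefficient $\pm1$, or to a point that it covers. Call the latter a *filter edge*. Each term equals $\pm\varepsilon^{\text{cost}}$, where the cost is the sum of the exponents over one period. We show that exactly one matching has minimal cost. The determinant is then non-zero for small $\varepsilon>0$.

*Optimal matchings preserve order.* Suppose that filter edges of one layer join $a_1<a_2$ to $b_1>b_2$. These edges are not translates of each other. Exchanging their endpoints in every period preserves (6) and lowers the cost by $2(a_2-a_1)(b_1-b_2)$. So this cannot happen in an optimal matching.

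*Encoding by counting functions.* Let $A_i\subseteq S_i$ and $B_i\subseteq R_{i-1}$ be the endpoints of the filter edges of layer $i$. The conditions for the remaining edges to complete a perfect matching are
$$A_L=S_L,\qquad A_1=\emptyset,\qquad S_{i-1}\setminus A_{i-1}=R_{i-1}\setminus B_i .$$
In particular, the numbers $|A_i|=|B_i|$ do not depend on the matching.

A *counting function* of a set is a right-continuous integer function on $\mathbb R$ that jumps by one at its points and is constant elsewhere. Fix a counting function $F_L$ of $S_L$. Fix also $H_i$, a counting function of $S_i$ minus one of $R_i$.

Given an order-preserving matching, proceed downward from $i=L$. Let $G_i$ be the counting function of $B_i$ for which $G_i(b)=F_i(a)$ on every filter edge $(a,b)$, with $G_i=F_i$ if there are no such edges. Put
$$F_{i-1}=G_i+H_{i-1}. \tag{7}$$
This is a counting function of $A_{i-1}$, and $F_1$ is constant. The functions determine the matching: the $k$-th edge of layer $i$ joins the points $a_k$ and $b_k$ at which $F_i$ and $G_i$ reach $k$.

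*Uniqueness.* Take two optimal matchings, and form the pointwise maxima of their functions. These are counting functions of subsets of $S_i$ and $R_{i-1}$, with the same cardinalities as before. They satisfy (7), with the same $F_L$ and with $F_1$ constant. The $k$-th edge is now $(\min(a_k,\tilde a_k),\min(b_k,\tilde b_k))$, which satisfies (6). So the maxima describe a perfect matching, and likewise the minima.

The sum of the two costs does not increase under this operation, because
$$\min(a,\tilde a)\min(b,\tilde b)+\max(a,\tilde a)\max(b,\tilde b)\ge ab+\tilde a\tilde b .$$
Both new matchings are therefore optimal. By the choice of the $\theta_i$, they have the same total displacement $\sum_k(b_k-a_k)$ per period in each layer.

Suppose that they have the same $F_i$, as they do for $i=L$. Their points $a_k$ then agree, while their points $b_k$ are ordered and have equal sums. Hence they have the same $G_i$, and by (7) the same $F_{i-1}$. By induction the maxima equal the minima, and the two original matchings coincide.

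*Decidability.* The stripe bounds are conditions on windows of a fixed length. The difference of the two sides of (2) is a sum, over positions, of a function of such a window. Form the finite directed graph of allowed window patterns, with an edge for each shift by one position, weighted by this function. Periodic supports correspond to closed walks. Thus (2) holds for some $N$ exactly when this graph has a cycle of positive weight. ∎

### D. Simulating a counter machine

**Lemma 2.** *Machines as switching systems:*
From a two-counter machine one can compute a switching system of span $5$ with rational coefficients, such that:

1. If the machine accepts, there is a non-zero finitely supported solution with at most $7$ non-zeros per position. This remains true when the coefficients are replaced by arbitrary non-zero numbers.
2. If it runs forever, the only periodic solution is zero, but some non-zero solution vanishes on a left half-line and tends to zero at $+\infty$.
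3. If it rejects, the only bounded solution is zero.

*Proof.* **The program graph.** We use integer counters $r_1,r_2,r_3$, initially zero. An *operation* either changes some counters by $\pm1$ or tests that some counters are zero. The program starts with an operation that tests all three counters and has no predecessor. An increment instruction becomes one operation. A branching instruction on $r_j$ becomes a choice between the test of $r_j$, for the zero branch, and the chain
$$\text{dec }r_j;\quad(\text{dec }r_j,\ \text{inc }r_3)^*;\quad\text{test }r_j;\quad(\text{inc }r_j,\ \text{dec }r_3)^*;\quad\text{test }r_3, \tag{8}$$
for the other branch. A starred operation is a loop that may be repeated any number of times, including zero.

Suppose that $r_3=0$ and $r_j\ge0$ on entry. Then (8) can be completed if and only if $r_j\ge1$, and in only one way. Its net effect is to decrement $r_j$, and no counter becomes negative. Hence a walk from the start that passes all its tests and completes every branch it enters follows the run of the machine. We also note:

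> **(P)** After decrementing $r_j$, a walk that is infinite or ends by accepting must either test $r_j$ or stay forever in a loop that decrements $r_j$.

Split every operation into two consecutive vertices, and attach its tests to the first. Call the first vertex of the program *start*. Add vertices *accept* and *reject*, without successors.

Each vertex $v\neq\textit{accept}$ has a gain $g(v,j)\in\{\alpha,\beta\}$ on each of four *tracks* $j=0,1,2,3$. The two vertices of an operation have gains $(\alpha,\alpha)$ on track $j$ if the operation increments $r_j$, and $(\beta,\beta)$ if it decrements $r_j$. Otherwise, and always on track $0$, they have gains $(\alpha,\beta)$. The gains of *reject* are all $\alpha$.

**The system.** A *label* is a triple $(v,j,g)$ of a vertex, a track and one of the symbols $\alpha,\beta$. The unknowns are a sequence $u$, one sequence $z_\ell$ for each label $\ell$, and five sequences $f_\alpha,f_\beta,h_1,h_2,h_3$. The equations are
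$$u(t)=\sum_\ell z_\ell(t),\qquad f_g(t)=u(t+4)-g\,u(t),\qquad h_i(t)=u(t+i)-\rho_i\,u(t), \tag{9}$$
with $\alpha=1/4$, $\beta=2$ and $\rho_i=1$.

Every unknown other than $u$ occurs in only one equation. Therefore, for arbitrary non-zero coefficients, rescaling the equations and these unknowns restores the form (9), with some non-zero $\alpha,\beta,\rho_i$.

Say that position $t$ carries the label $\ell$ if $z_\ell(t)\ne0$. A label $(v,j,g)$ at $t$ imposes the following rules, each of which is a list of exclusions:

- **(a)** No other label is carried at $t$.
- **(b)** The only labels allowed at $t+4$ are $(v',j,\cdot)$ with $v'$ a successor of $v$. If $v\ne\textit{accept}$, then $f_{g(v,j)}(t)=0$.
- **(c)** If $v\neq\textit{start}$, then $f_g(t-4)=0$.
- **(d)** For each track $i\ne j$, the only labels allowed at $t-j+i$ are $(v,i,\cdot)$.
- **(e)** If $v$ tests $r_i$ and $j\in\{0,i\}$, then $h_i(t-j)=0$.

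The span is $5$. By (a) and (9), a position is labelled exactly when $u(t)\ne0$. Thus $u=0$ forces all unknowns to vanish, and each position has at most $1+1+5=7$ non-zeros.

**Solutions from runs.** Suppose that the machine does not reject, and let $v_0,v_1,\dots$ be the walk of its run. With $\rho_0=1$, put
$$u(4k+j)=\rho_j\prod_{k'<k}g(v_{k'},j),$$
and $u=0$ elsewhere. Give position $4k+j$ the label $(v_k,j,g(v_{k-1},j))$, with an arbitrary last symbol when $k=0$. Define the remaining unknowns by (9). After $k$ operations, when the counters are $r_1,r_2,r_3$ and $r_0=0$, we have
$$u(8k+j)=\rho_j\,(\alpha\beta)^k(\alpha/\beta)^{r_j}. \tag{10}$$
Rules (a)–(d) hold by construction. Rule (e) holds by (10), whatever the non-zero values of $\alpha,\beta,\rho_j$. This proves part 1.

For the original coefficients, (10) equals $2^{-k}8^{-r_j}\le2^{-k}$. This gives the decaying solution in part 2.

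**Runs from solutions.** Take a non-zero bounded solution for the original coefficients. A *strand* is a maximal progression of labelled positions with step $4$. By (b), it stays on one track, its vertices form a walk, and $u$ is multiplied along it by the gains. Also by (b), it can end only at *accept*. By (c), it can begin only at *start*.

We first show that some strand lies on track $0$. Take a strand on a track $j\ge1$. If it passes a test of $r_j$, then (e) and (d) provide a label on track $0$. Otherwise it does not contain *start*, so it is infinite to the left. It cannot decrement $r_j$: by (P), it would then stay in a loop that multiplies $u$ by $\beta^2=4$ in every round. Every operation along it therefore multiplies $u$ by $1/2$ or $1/16$. This makes $u$ unbounded to the left, a contradiction.

On track $0$, every operation halves $u$. A strand on this track is thus finite to the left, and it begins at *start*. After shifting and scaling, it begins at position $0$ with $u(0)=1$. By (e) and (d), strands on the other three tracks begin at positions $1,2,3$, with the same value. By (b) and (d), the four strands follow the same walk, so (10) holds.

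Since $\alpha/\beta=1/8$, rule (e) shows that every tested counter is zero. The walk cannot stay forever in a starred loop, as one of the four strands would then be unbounded. It is either infinite or ends at *accept*. Hence it is the run of the machine, and that run does not reject. This proves part 3.

If the run is infinite, $u$ takes all the values $2^{-k}$ and is not periodic. This completes part 2. ∎

### E. From bounded sequences to uniform bounds

**Lemma 3.** *Uniform lower bound:*
Let $\Sigma$ be a set of sequences $\mathbb Z\to\mathbb R^m$ that is closed under shifts, scalar multiples and pointwise limits. Let $A$ be a convolution with filters of finite length. Suppose that no non-zero bounded $\gamma\in\Sigma$ satisfies $A\gamma=0$. Then there is $\epsilon>0$ such that $\|A\gamma\|_2\ge\epsilon\|\gamma\|_2$ for every periodic $\gamma\in\Sigma$, whatever its period.

*Proof.* We claim that some integer $R$ satisfies
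$$|\gamma(0)|\le\tfrac12\max_{|s|\le R}|\gamma(s)|+R\max_{|s|\le R}|(A\gamma)(s)|\qquad\text{for all }\gamma\in\Sigma .$$
Otherwise, for every $R$ there is $\gamma_R\in\Sigma$ with $|\gamma_R(0)|=1$, and with $|\gamma_R|<2$ and $|A\gamma_R|<1/R$ on $[-R,R]$. A subsequence converges pointwise to a non-zero bounded element of $\Sigma$ annihilated by $A$, a contradiction.

Shifting and iterating the claim gives, for bounded $\gamma\in\Sigma$,
$$|\gamma(t)|\le R\sum_{k\ge0}2^{-k}\max_{|s|\le(k+1)R}|(A\gamma)(t+s)| .$$
Over one period, the $k$-th maximum has $\ell_2$ norm at most $\sqrt{2(k+1)R+1}\,\|A\gamma\|_2$. The resulting series converges. ∎

Sets defined by stripe bounds have the three closure properties.

### F. Undecidability of emptiness

**Proof of Theorem 6.** Apply construction (5) to the system of Lemma 2, with any rational $\eta>0$. The number of forms $m_1$ and the number of unknowns $m_2$ do not depend on $n_1$.

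Suppose that the machine accepts, and take any non-zero weights. Lemma 2 provides a non-zero finitely supported solution for the weights of the first copies. Lemma 1 turns it into representations with
$$\|\gamma_1\|^s_{0,\infty}\le1,\qquad\|\gamma_2\|^s_{0,\infty}\le2\cdot5\cdot7=70,\qquad D_1\gamma_1\neq0.$$
Periodizing with any sufficiently large period preserves these properties. This proves part 1.

Suppose that the machine does not accept. For the reference weights, Lemmas 1 and 2 show that a periodic $\gamma_2$ with $\|D_2\gamma_2\|^s_{0,\infty}\le1$ is zero. So the model is empty.

Now fix $N$ and a support $S_1$ obeying the first stripe bound. Let $E$ consist of the rows of $D_2$, at length $N$, that lie outside $S_1$. Then $\det(E^TE)$ is a polynomial in the weights, and we have just shown that it is non-zero at the reference weights. It is therefore non-zero almost everywhere. There are countably many pairs $(N,S_1)$, and part 2 follows.

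For part 3, apply Lemma 3 to the pairs $(\gamma_1,\gamma_2)$ obeying the stripe bounds, with $A(\gamma_1,\gamma_2)=\gamma_1-D_2\gamma_2$. Its hypothesis holds by part 2 of Lemma 1 and part 3 of Lemma 2.

For the last claim, take sign filters with $\mu(D_1)<\mu_0/2$ and choose $\eta$ small, using part 3 of Lemma 1. ∎

### G. Undecidability for a single layer

**Proof of Theorem 7.** Let the system of Lemma 2 have $m$ unknowns, and number its exclusions $k=0,\dots,K-1$. Put
$$W=4K,\qquad H=5Wm,\qquad M=6H,\qquad\lambda=5H .$$

*Step 1: a multi-channel dictionary.* Introduce $H$ unknowns $y_{c,i}$, with $1\le c\le m$ and $0\le i<5W$, and the following linear equations:

- The delay equations $y_{c,i}(t)=y_{c,i-1}(t-1)$, for $i\ge1$.
- Every equation of the system, with $z_c(t-s)$ replaced by $y_{c,sW}(t)$.
- For the $k$-th exclusion, between $z_c(t-s)$ and $z_{c'}(t-s')$, equations setting $M$ new unknowns equal to $y_{c,sW+4k}(t)$ and another $M$ equal to $y_{c',s'W+4k}(t)$.

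Let $B$ map all the unknowns to the residuals of these equations. It is a dictionary with non-zero filters of length $2$. Let $m'$ be its number of output channels.

Suppose that $B\Delta=0$ and that $\Delta$ has fewer than $2M$ non-zeros at each position. A violated exclusion would produce $2M$ non-zeros at one position. Hence every sequence $\tau\mapsto y_{\cdot,0}(t_0+\tau W)$ solves the switching system. If all these sequences vanish, then $\Delta=0$.

Conversely, given a solution $z$, put $y_{\cdot,0}(\tau W)=z(\tau)$, and zero elsewhere. This extends to a null vector of $B$. The new unknowns of exclusion $k$ are active only at positions congruent to $4k$ modulo $W$, and at most $M$ of them are active there. Any four consecutive positions thus carry at most $M+4H=2\lambda$ non-zeros.

*Step 2: scalar filters.* Choose a dictionary $A$ of $m'$ sign filters, of some length $n$, with $\mu(A)\le1/(8\lambda m')$. Let $B^{\uparrow}$ be $B$ with its unit delay replaced by a delay of $n$, and put $D=AB^{\uparrow}$. Its filters have length $2n$, and a common scaling makes them integer. Its stripes have $4n-1$ positions.

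Let $\Delta$ be bounded, with $\|\Delta\|^s_{0,\infty}\le2\lambda$ and $D\Delta=0$. Put $\xi=B^\uparrow\Delta$. Any $2n-1$ consecutive positions of $\xi$ depend on $3n-1$ consecutive positions of $\Delta$, and each column of $B$ has at most $2m'$ non-zeros. These positions of $\xi$ therefore contain at most $4\lambda m'$ non-zeros. Correlating $A\xi=0$ with each atom of $A$ gives
$$\|\xi\|_\infty\le4\lambda m'\mu(A)\,\|\xi\|_\infty\le\tfrac12\|\xi\|_\infty,$$
so $\xi=0$. The same argument, applied to a unit vector, shows that the filters of $D$ are non-zero.

Each residue class of $\Delta$ modulo $n$ is thus a null vector of $B$, with at most $2\lambda<2M$ non-zeros per position. By Step 1, if $\Delta\ne0$, the switching system has a non-zero bounded solution. That solution is periodic if $\Delta$ is.

Conversely, place the null vector built in Step 1 on the multiples of $n$. A stripe contains at most four such positions. We obtain $\Delta$ with $D\Delta=0$ and $\|\Delta\|^s_{0,\infty}\le2\lambda$.

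*Step 3: the three cases.* The difference of two representations of level $\lambda$ has at most $2\lambda$ non-zeros per stripe. Conversely, every finitely supported $\Delta$ with this bound is such a difference: list its non-zeros by position and assign them alternately to $\gamma$ and $-\gamma'$.

If the machine accepts, Lemma 2 gives a non-zero finitely supported null vector. Splitting and periodizing it shows that $\kappa_N=0$ for all large $N$.

If it runs forever, no non-zero periodic null vector has at most $2\lambda$ non-zeros per stripe. There are finitely many supports at each length, so $\kappa_N>0$. Now truncate the decaying null vector from Lemma 2 at position $\lfloor N/2\rfloor$, and periodize. The stripe bound persists for large $N$, and the norm stays bounded below. The image under $D$ is supported within $2n$ positions of the cut and tends to zero. Hence $\kappa_N\to0$.

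If it rejects, Lemma 3 applies to $D$ on the set $\|\Delta\|^s_{0,\infty}\le2\lambda$, and gives $\inf_N\kappa_N>0$.

An algorithm deciding either uniqueness at all lengths or uniform stability would separate accepting machines from rejecting ones, contradicting (H). ∎
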